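# Nearly Tight Iteration Bounds for Infeasible-Interior-Point Algorithms Using One Inexact Solve per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno and Jarre analyzed an infeasible-interior-point algorithm for linear programming whose Newton systems are solved with relative residuals governed by two constants, $\sigma_1$ and $\sigma_2$. For fixed positive constants their iteration bound is $O(n^{5/2}\ln(1/\epsilon))$. We determine how far it can be improved by methods that stay in their neighborhood, never increase the path parameter, and take each step along one computed primal-dual direction. Let the problem be scaled so that some optimal solution has maximum norm at most one. If $\sigma_1$ is bounded away from one, $\sigma_2$ is bounded, $\sigma_1+\sigma_2\ge n^{-1/2}$ and $\epsilon\le n^{-3}$, then the optimal worst-case number of iterations is
$$(\sigma_1+\sigma_2)\,n\,(1+\sigma_2\sqrt n)\ln(1/\epsilon)$$
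up to powers of $\ln n$. For fixed positive constants the exponent of $n$ is therefore $3/2$. The lower bound allows arbitrary right hand sides and step sizes. The upper bound is attained in expectation from a random starting point. We also show that if the solver only improves on the trivial approximation by a fixed factor, it can force every such method to take exponentially many iterations on a problem with two variables.

**Key Words:** Linear Programming, Infeasible-Interior-Point Method, Inexact Computation, Lower Bound, Randomized Algorithm

## 1 Introduction

Kojima, Megiddo and Mizuno [11] proved global convergence of a primal-dual infeasible-interior-point algorithm. Zhang [18] and Mizuno [12] obtained the bound $O(n^2\ln(1/\epsilon))$, and variants with $O(n\ln(1/\epsilon))$ iterations appear in [12, 15]. These analyses require exact search directions.

Mizuno and Jarre [13] allow an error in the feasibility equations that is proportional to the right hand side of the Newton system. They measure it in a norm that does not depend on the iterate, and a residual reduction of one percent suffices for linear convergence. Their iteration bound is $O(n^2(1+f)\ln(1/\epsilon))$, where $f$ is in general of order $(\sigma_1+\sigma_2)\sqrt n$. We know of no improvement of this bound under their assumption.

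In this paper we show that the factor $n^2$ can be replaced by $\sqrt n(1+\sigma_2\sqrt n)$, up to logarithms. For $f\ge1$ we construct a linear program and an admissible solver that rule out any further polynomial improvement by methods that use one solve per step in the neighborhood of [13]. A second example shows that, for these methods, the basic residual test discussed in [13] does not by itself give a polynomial bound.

Errors in the feasibility equations were also studied by Freund, Jarre and Mizuno [7] and by Zhou and Toh [19]. The latter obtain $O(n^2\ln(1/\epsilon))$ iterations for semidefinite programs under a different accuracy condition. Another line of work [2, 8, 9, 14] satisfies the feasibility equations exactly and moves the error into the complementarity equation, so its bounds do not apply to the solvers considered here. The lower bounds of Todd and Ye [16] and of Allamigeon et al. [3] come from the geometry of the central path. Ours comes from the errors of the solver, and on one fixed problem it holds for all sufficiently small $\epsilon$.

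Section 2 defines the solvers and the class of methods. Section 3 gives the algorithm and the three theorems, which are discussed in Section 4. Sections 5, 6 and 7 contain the proofs.

## 2 Inexact Computations and One-Solve Methods

Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Its dual has the constraints $A^Ty+s=c$, $s\ge0$. We write $z=(x,s)$, $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$, and $e$ is the vector of ones. Unmarked norms are Euclidean.

We assume that there is an optimal pair $z^*=(x^*,s^*)$ with
$$\|z^*\|_\infty\le1. \tag{1}$$
If a bound $\rho_0$ on $\|z^*\|_\infty$ is known, dividing $b$ and $c$ by $\rho_0$ gives (1). This multiplies the constant $\sigma_2$ below by $\rho_0$.

Let $L$ be the null space of $A$, and let $P$ be the orthogonal projection onto $L^\perp$. Define
$$R(u,v)=Pu+(I-P)v,\qquad \mathrm{res}(z)=A^+(Ax-b)+(I-P)(s-c)=R(z-z^*).$$
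Note that $R(u,v)=0$ if and only if $u\in L$ and $v\in L^\perp$.

At a point $z>0$, the Newton system consists of $A\Delta x=r_p$, $A^T\Delta y+\Delta s=r_d$ and $S\Delta x+X\Delta s=r$. Eliminating $\Delta y$ gives
$$R(\Delta z)=g,\qquad S\Delta x+X\Delta s=r, \tag{2}$$
where $g=A^+r_p+(I-P)r_d$. System (2) has a unique solution for every $(g,r)\in R^{2n}$. Since $\|g\|$ is the seminorm $\|(r_p,r_d)\|_A$ of [13], Assumption 1 of that paper takes the following form.

**Assumption 1** *Given $z>0$ and $(g,r)$, the solver returns $\Delta z$ with*
$$\|R(\Delta z)-g\|\le\sigma_1\|g\|+\sigma_2\|r\|,\qquad S\Delta x+X\Delta s=r .$$

Fix constants
$$0<\gamma_0<1<\gamma_1,\quad \gamma_2>0,\quad 0<\gamma_3<1,\quad \omega\ge4,\quad 0<\bar\sigma_1<1,\quad \bar\sigma_2>0 .$$
The constants hidden in $O$, $\Omega$ and $\Theta$ depend only on these. The tolerances $\sigma_1\in[0,\bar\sigma_1]$ and $\sigma_2\in[0,\bar\sigma_2]$ may depend on $n$. Bounds of this kind are also implied by the hypotheses of [13, Theorem 2].

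A starting point $z^0$ satisfies $e\le x^0,s^0\le\omega e$. With $\mu^0=(x^0)^Ts^0/n$ and $g^0=\mathrm{res}(z^0)$, let
$$\mathcal N=\{(z,\theta):\ z>0,\ 0<\theta\le1,\ \gamma_0\theta\mu^0e\le Xs\le\gamma_1\theta\mu^0e,\ \|\mathrm{res}(z)-\theta g^0\|\le\gamma_3\theta\}.$$
The neighborhood of [13] is the subset $\mathcal N_2\subset\mathcal N$ on which also $\|Xs-\theta\mu^0e\|\le\gamma_2\theta$. Our lower bounds hold in $\mathcal N$, and our algorithm works in $\mathcal N_2$.

For $(z,\theta)\in\mathcal N$, write $\mathrm{res}(z)-\theta g^0=\theta u=\theta R(u,u)$ with $\|u\|\le\gamma_3$. Put $\hat x=x^0+u$ and $\hat s=s^0+u$. Then
$$x\in(1-\theta)x^*+\theta\hat x+L,\qquad s\in(1-\theta)s^*+\theta\hat s+L^\perp,\qquad (1-\gamma_3)e\le\hat x,\hat s\le(\omega+1)e. \tag{3}$$

**Definition** A *one-solve method* begins with an accepted pair $(z^0,1)\in\mathcal N$. In each iteration it

1. selects a previously accepted pair $(z,\theta)$ and any right hand side $(g,r)$;
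2. receives a direction $\Delta z$ from the solver;
3. selects a real number $\alpha$ and a value $\theta^+\le\theta$, and sets $z^+=z+\alpha\Delta z$.

The pair $(z^+,\theta^+)$ may be accepted only if it lies in $\mathcal N$. The method *reaches* $\epsilon$ when it accepts a pair with $\theta\le\epsilon$.

The selections may use randomness, unlimited computation and knowledge of $z^*$. The algorithm of [13] is a one-solve method.

## 3 A Randomized Algorithm and the Main Results

Draw $t_1,\dots,t_n$ independently from the density
$$\pi(t)=\frac{\ln n}{1-1/n}\,n^{-2|t|},\qquad |t|\le\tfrac12 .$$
Set $x_i^0=2\exp(t_i)$ and $s_i^0=2\exp(-t_i)$. Then $e\le x^0,s^0\le4e$, and $x_i^0s_i^0=\mu^0=4$ for all $i$. Define
$$\eta(z,\theta)=\|\mathrm{res}(z)-\theta g^0\|/\theta,\qquad \chi(z,\theta)=\|Xs-4\theta e\|/\theta .$$
A pair in $\mathcal N_2$ is called *accurate* if $\eta$ and $\chi$ are both at most $\eta_*=\beta_0n^{-2}$. The constant $\beta_0>0$ and an integer $J=O(\ln n)$ are fixed in Lemma 9.

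A *trial* from an accurate pair $(z,\theta)$ to a target $\theta'<\theta$ repeats the following step $J$ times: call the solver with
$$g=\theta'g^0-\mathrm{res}(z),\qquad r=4\theta'e-Xs,$$
and replace $z$ by $z+\Delta z$. The trial is abandoned as soon as $(z,\theta')\notin\mathcal N_2$. It *succeeds* if it is completed and its last pair is accurate.

To *advance* from $\theta$ to $\theta'$, perform a trial. If it does not succeed, restore the old point, advance to $\sqrt{\theta\theta'}$, and then advance from there to $\theta'$.

**Algorithm** Draw $z^0$ as above and set $\theta=1$.

*Step 1:* If $\theta\le\epsilon$, stop.

*Step 2:* Advance from $\theta$ to $\theta\exp(-1)$.

*Step 3:* Replace $\theta$ by $\theta\exp(-1)$ and return to Step 1.

This is a one-solve method. Like the algorithm of [13], it evaluates the norm of the residual. It solves no system involving $X$ or $S$ except through the solver.

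Put
$$f=(\sigma_1+\sigma_2)\sqrt n,\qquad \Phi=\sqrt n\,(1+f)(1+\sigma_2\sqrt n).$$

**Theorem 1** *For every sufficiently large $n$ there is a linear program with $n$ variables that satisfies (1) and has the following property. If $f\ge1$, there is a solver satisfying Assumption 1 with which every run of every one-solve method needs*
$$\Omega\big(\Phi\,(\ln n)^{-3/2}\ln(1/\epsilon)\big)$$
*iterations to reach $\epsilon$, for each $\epsilon\le n^{-3}$.*

**Theorem 2** *Let $0<\epsilon\le1/2$. For every linear program satisfying (1) and every solver satisfying Assumption 1, the algorithm above reaches $\epsilon$ and accepts only pairs in $\mathcal N_2$. Its expected number of iterations, including those of unsuccessful trials, is*
$$O\big(\Phi\,(\ln n)^3\ln(1/\epsilon)\big).$$
*This holds even if the solver knows the starting point.*

The third theorem concerns the test that motivates Assumption 1 in [13]. The *trivial approximation* $\Delta^0z$ is obtained from $0$ by changing the smaller variable of each pair so that the last equation of (2) holds:
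$$(\Delta^0x_i,\Delta^0s_i)=\begin{cases}(r_i/s_i,\ 0)&\text{if } s_i\ge x_i,\\ (0,\ r_i/x_i)&\text{otherwise.}\end{cases}$$
Condition (9) of [13] asks the solver to improve on it by a factor $\sigma$:
$$\|R(\Delta z)-g\|\le\sigma\|R(\Delta^0z)-g\|,\qquad S\Delta x+X\Delta s=r. \tag{4}$$

**Theorem 3** *Let $\sigma,\zeta\in(0,1)$. For the problem*
$$\text{minimize } \zeta x_2\quad\text{subject to}\quad x_1+x_2=1,\quad x\ge0,$$
*there is a solver satisfying (4) with which every one-solve method needs at least $\Omega(\sigma/\zeta)-1$ iterations to reach $\epsilon=\zeta^2$.*

## 4 Discussion of the Main Results

The following table compares the coefficients of $\ln(1/\epsilon)$, without logarithmic factors.

| Tolerances | Bound of [13] | Optimal for one-solve methods |
|---|---|---|
| $\sigma_1,\sigma_2>0$ fixed | $n^{5/2}$ | $n^{3/2}$ |
| $\sigma_1>0$ fixed, $\sigma_2=0$ | $n^{5/2}$ | $n$ |
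| $\sigma_1=\sigma_2=n^{-1/2}$ | $n^2$ | $n^{1/2}$ |

Up to logarithmic factors, a one-solve method can guarantee $\sqrt n\ln(1/\epsilon)$ iterations exactly when $\sigma_1+\sigma_2=O(n^{-1/2})$.

For $\zeta=2^{-k}$ in Theorem 3, the input length and $\ln(1/\epsilon)$ are $O(k)$, while the number of iterations is of order at least $\sigma2^k$. Thus no fixed $\sigma>0$ in (4) gives a polynomial bound. This is consistent with the linear convergence proved in [13]. On this problem (4) implies Assumption 1 with $\sigma_2$ of order $\sigma/\zeta$, which is not bounded independently of the data.

The lower bounds have three limitations.

1. They use worst-case solvers, and do not describe a particular iterative method.
2. They rely on the neighborhood $\mathcal N$, on a common primal and dual step size, and on keeping the given formulation of the problem.
3. They do not bound the solver calls of methods that combine several answers before moving. For example, $j$ rounds of iterative refinement act as one solve with tolerances $(\sigma_1^j,\sigma_1^{j-1}\sigma_2)$, and $j=O(\ln n)$ gives $f\le1$. Theorems 1 and 2 show that, for fixed positive tolerances, doing without such refinement costs a factor of almost $n$ in solver calls, whatever targets and step sizes are used.

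Two ideas in the proofs come from elsewhere. The example in Section 5 uses Yarotsky's sawtooth approximation of a parabola [17], in a polyhedral form as in Beach, Hildebrand and Huchette [4]. Polyhedral approximations of logarithmic size go back to Ben-Tal and Nemirovski [5].

Lemma 6 bounds an average sensitivity by integration by parts, as in the analysis of perturbed-leader algorithms [1, 10]. Random perturbations are also used in the smoothed analysis of interior-point methods [6]. Here only the starting point is random, and the linear program is unchanged.

## 5 The Lower Bound

Throughout this section $n$ is sufficiently large. The proof of Theorem 1 has four steps.

(i) We construct a problem in which $O(\ln n)$ variables describe a fine approximation of a parabola.

(ii) At every point of $\mathcal N$ with small $\theta$, one of these variables is very sensitive to some residual error.

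(iii) A solver that exploits this sensitivity limits the length of each step.

(iv) Its errors also reduce the products $x_is_i$, and restoring the products causes new errors through $\sigma_2$.

Let $k=\lceil\log_4n\rceil$ and $\ell=3k+2$. Partition the indices into sets $G\supset\{1,2\}$, $H$ and $V$, with $|G|=\ell$ and $|V|=\lfloor n/2\rfloor$. Then $|H|\ge n/3$.

For $\rho\in R$ and $w=(w_0,\dots,w_k)$, let $\Sigma=\sum_{j=1}^k4^{-j}w_j$. Define $\xi=\xi(\rho,w)\in R^n$ by
$$\xi_1=n(w_0-\Sigma),\qquad \xi_2=n(\rho-w_0-\Sigma),\qquad \xi_i=\rho\ \ (i\in H),\qquad \xi_i=0\ \ (i\in V),$$
and let the other $3k$ components in $G$ be
$$w_j,\qquad 2w_{j-1}-w_j,\qquad 2(\rho-w_{j-1})-w_j\qquad(j=1,\dots,k).$$

Let $L$ be the subspace of all these vectors, and let $A$ be any matrix of full row rank with null space $L$. Let $x^*$ equal $1/2$ on $V$ and $0$ elsewhere. Put $b=Ax^*$ and $c=s^*=0$. Then $z^*$ is optimal and satisfies (1).

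**Lemma 1** *Let $\rho>0$ and $\xi=\xi(\rho,w)\ge0$. Then $a=w_0/\rho$ lies in $[0,1]$, we have $\xi_i\le2\rho$ for $i\ne1,2$, and*
$$n\rho a^2\le\xi_1\le n\rho,\qquad n\rho(1-a)^2\le\xi_2\le n\rho .$$
*Conversely, for each $a\in[0,1]$ there is a vector $\xi^a=\xi(\rho,w)\ge0$ with $w_0=a\rho$ and*
$$\xi_1^a\le n\rho a^2+\rho,\qquad \xi_2^a\le n\rho(1-a)^2+\rho .$$

**Proof:** By homogeneity let $\rho=1$. Nonnegativity gives $0\le w_j\le2\min\{w_{j-1},1-w_{j-1}\}$. Hence $w_0,\dots,w_k\in[0,1]$, and the upper bounds in the first statement follow.

Let $\phi(u)=u(1-u)$. The function $(u+\phi(u))/4$ increases on $[0,1]$, and it takes the value $\phi(w_{j-1})$ at $u=2\min\{w_{j-1},1-w_{j-1}\}$. Therefore $\phi(w_{j-1})\ge(w_j+\phi(w_j))/4$, and
$$\phi(a)\ge\Sigma+4^{-k}\phi(w_k).$$
Equality holds if each $w_j$ is chosen as large as possible, and this choice defines $\xi^a$. The remaining claims follow from $a-\phi(a)=a^2$, $1-a-\phi(a)=(1-a)^2$ and $4^{-k}\le1/n$. Q.E.D.

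Put $K=\sqrt{n/\ell}$. The next lemma is step (ii).

**Lemma 2** *Let $(z,\theta)\in\mathcal N$ with $\theta\le1/n$. There is a unit vector $v\in L$ such that the exact solution $\Delta z'$ of (2) for $(g,r)=(v,0)$ satisfies*
$$\max_{j\in G}|\Delta s'_j|/s_j=\Omega(K/\theta).$$

**Proof:** By (3) and $s^*=0$,
$$s^T\xi=\theta\hat s^T\xi\qquad\text{for all }\xi\in L. \tag{5}$$
Let $\xi^\circ=\xi(2,(1,\dots,1))$. Its components in $G\cup H$ are at least $1$, and $\|\xi^\circ\|_1=O(n)$. By (5), $s^T\xi^\circ=O(n\theta)$. The vector
$$\tilde x=x-(1-\theta)x^*-\theta\hat x+(\omega+1)\theta\xi^\circ$$
lies in $L$, so it vanishes on $V$. On $G\cup H$ it satisfies $x\le\tilde x\le x+(\omega+1)\theta\xi^\circ$. Since $x_is_i=\Theta(\theta)$ and $n\theta\le1$, we get
$$s_G^T\tilde x_G=O(\ell\theta),\qquad s^T\tilde x=\Theta(n\theta).$$
By (5), $\|\tilde x\|_1=\Theta(n)$. Write $\tilde x=\xi(\rho,w)$, where $\rho>0$. Lemma 1 and $|H|\ge n/3$ give $\|\tilde x\|_1=\Theta(n\rho)$. Hence $\rho=\Theta(1)$.

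The quadratic $Q(a)=\hat s_1a^2+\hat s_2(1-a)^2$ has its minimum at some $a_0\in(0,1)$. Choose $a_1\in[0,1]$ with $|a_1-a_0|=\sqrt{\ell/n}$, so that $Q(a_1)-Q(a_0)=O(\ell/n)$.

For $a\in\{a_0,a_1\}$, take $\xi^a$ from Lemma 1 with the same $\rho$. The difference $\xi^a-\tilde x$ lies in $L$ and is supported on $G$. By (5) and Lemma 1,
$$s_G^T\xi^a_G=s_G^T\tilde x_G+\theta\hat s^T(\xi^a-\tilde x)\le O(\ell\theta)+\theta\big(n\rho(Q(a)-Q(a_0))+O(\ell\rho)\big)=O(\ell\theta).$$
Both vectors $\xi^a$ are nonnegative. So $\bar\xi=\xi^{a_1}-\xi^{a_0}$, which is supported on $G$, satisfies $\sum_js_j|\bar\xi_j|=O(\ell\theta)$. Moreover,
$$|\bar\xi_1-\bar\xi_2|=2n\rho|a_1-a_0|=\Omega(\sqrt{n\ell}).$$
Thus $v=\bar\xi/\|\bar\xi\|$ satisfies $\sum_js_j|v_j|=O(\theta/K)$. As $v\in L$,
$$1=v^TR(\Delta z')=v^T\Delta s'\le O(\theta/K)\,\max_{j\in G}|\Delta s'_j|/s_j .$$
Q.E.D.

We now define the solver. Given $z$, $g$ and $r$, let $E=\sigma_1\|g\|+\sigma_2\|r\|$. The solver returns the exact solution of (2) for the right hand side $(g+\iota Ev,\ r)$, where $\|v\|=1$ and $\iota\in\{-1,0,1\}$. It therefore satisfies Assumption 1. The choice of $v$ and $\iota$ depends on the case.

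**(a)** If $x^Ts>1/n$, then $v$ is supported on two fixed indices of $V$ and is orthogonal to $x-x^*$. The sign $\iota=\pm1$ is chosen so that $|v^Tg+\iota E|\ge E$.

**(b)** If $x^Ts\le1/n$, then the unit vector $v\in L$ and an index $j\in G$ maximize $\Gamma=|\Delta s_j'|/s_j$, with $\Delta z'$ as in Lemma 2. The value $\iota$ is chosen so that the returned direction satisfies
$$|\Delta x_j|/x_j\ge E\Gamma/2\quad\text{and}\quad|\Delta s_j|/s_j\ge E\Gamma/2. \tag{6}$$

Such a value exists. Since $\Delta x'_j/x_j=-\Delta s'_j/s_j$, each of $\Delta x_j/x_j$ and $\Delta s_j/s_j$ runs through an arithmetic progression with difference $\pm E\Gamma$ as $\iota$ varies. So each inequality in (6) excludes at most one of the three values.

The solver depends only on $z$, $g$ and $r$, so the same solver serves for all methods and starting points. For an accepted step, put $d=|\alpha|E/\theta$. Step (iii) is the following lemma.

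**Lemma 3** *Every accepted step satisfies $\theta^+=\Omega(\theta)$. In case (b) it also satisfies*
$$Kd=O(1),\qquad |s_j^+/s_j-1|=\Omega(Kd).$$

**Proof:** In case (b) we have $\theta=O(n^{-2})$, so Lemma 2 applies. By (6), the numbers $p=x_j^+/x_j-1$ and $q=s_j^+/s_j-1$ both have modulus $\Omega(Kd)$. They exceed $-1$, and $(1+p)(1+q)\le\gamma_1/\gamma_0$. If one of them is negative, its modulus is less than $1$. Otherwise both are at most $\gamma_1/\gamma_0$. This proves the claims for case (b).

For $i\in V$ the $i$-th unit vector lies in $L^\perp$. Hence
$$\Delta x_i=g_i+\iota Ev_i,\qquad x_i=\tfrac12+\theta(\hat x_i-\tfrac12)=\Theta(1),\qquad s_i=\Theta(\theta)\qquad(i\in V). \tag{7}$$
Since $\|\hat x-x^0\|<1$, we have $\hat x_i\ge3/4$ for all but at most 16 indices.

Suppose that $\theta^+/\theta$ is below a sufficiently small constant. For $i\in V$ with $\hat x_i\ge3/4$, relation (7) gives $x_i^+-x_i\le-\theta/8$ and $s_i^+\le s_i/2$. Thus
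$$\alpha r_i=s_i(x_i^+-x_i)+x_i(s_i^+-s_i)\le-x_is_i/2 .$$
Also $\alpha g_i=x_i^+-x_i$ for all but at most two indices in $V$. So $|\alpha|\|g\|$ and $|\alpha|\|r\|$ are both $\Omega(\sqrt n\,\theta)$, and $d=\Omega(f)=\Omega(1)$.

In case (b) this contradicts $Kd=O(1)$. In case (a),
$$\theta d=|\alpha|E\le|\alpha v^T\Delta x|=|v^T(x^+-x^*)|=O(\theta^+),$$
which again gives $\theta^+=\Omega(\theta)$. Q.E.D.

**Proof of Theorem 1:** Consider the chain of accepted steps that leads from $(z^0,1)$ to a pair with $\theta\le\epsilon$. Keep the part that starts at the first pair with $\theta\le1/(\gamma_1\omega^2n^2)$. Denote its parameters by $\theta_0\ge\dots\ge\theta_T$.

All $T$ steps belong to case (b), and $\theta_0=\Theta(n^{-2})$ by Lemma 3. Since $\epsilon\le n^{-3}$,
$$\Lambda:=\ln(\theta_0/\theta_T)\ge\tfrac14\ln(1/\epsilon).$$
As $\Phi=O(n^{3/2})$, we may assume $T\le n^{3/2}\Lambda$. Sums without an index run over these $T$ steps.

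We first bound $D=\sum d$ from below. By (7), the norms $\|x_V-x_V^*\|$ and $\|s_V\|$ are both $\Theta(\sqrt n\,\theta)$. In one step the first changes by at most $|\alpha|\|g\|$, because $v$ vanishes on $V$. The second changes by $O(|\alpha|\|r\|+\sqrt n\,\theta^2)$, because
$$s_i^+-s_i=\big(\alpha r_i-s_i(x_i^+-x_i)\big)/x_i .$$
Apply $\ln(u/u^+)\le|u-u^+|/u^+$ to both norms, and use $\theta^+=\Omega(\theta)$. Summation gives
$$\Lambda-O(1)\le O(n^{-1/2})\sum\frac{|\alpha|\|g\|}{\theta},\qquad \Lambda-O(1)\le O(n^{-1/2})\sum\frac{|\alpha|\|r\|}{\theta}+O(T\theta_0).$$
Here $\Lambda\ge\frac34\ln n$ and $T\theta_0=O(\Lambda/\sqrt n)$. Hence $D=\Omega(f\Lambda)$. Since $Kd=O(1)$ in every step,
$$T=\Omega(KD)=\Omega(\sqrt n\,f\Lambda/\sqrt\ell). \tag{8}$$

For step (iv), let $\sigma_2>0$ and put $\Psi=\sum_{i\in G}\ln(x_is_i)$. The relative changes of $x_i$ and $s_i$ in a step add up to $\alpha r_i/(x_is_i)$. We use the inequality
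$$\ln(1+u)\le u-\tfrac14\min\{u^2,1\}\qquad(u>-1).$$
Lemma 3 gives $\min\{(s_j^+/s_j-1)^2,1\}=\Omega(K^2d^2)$. Also $|\alpha|\|r\|/\theta\le d/\sigma_2$. Therefore
$$\Psi^+-\Psi\le\sum_{i\in G}\frac{\alpha r_i}{x_is_i}-\Omega(K^2d^2)\le O(\sqrt\ell\,d/\sigma_2)-\Omega(K^2d^2).$$
By the definition of $\mathcal N$, the total decrease of $\Psi$ is at most $\ell(\Lambda+O(1))$. Summing and applying the Cauchy–Schwarz inequality, we obtain
$$\frac{K^2D^2}{T}\le K^2\sum d^2=O\Big(\ell\Lambda+\frac{\sqrt\ell\,D}{\sigma_2}\Big)=O\Big(\frac{\sqrt\ell\,D}{\sigma_2}\Big).$$
The last step uses $\Lambda=O(D/f)$ and $f\ge\sigma_2\sqrt\ell$. Consequently
$$T=\Omega(\sigma_2K^2D/\sqrt\ell)=\Omega(\sigma_2\,nf\Lambda/\ell^{3/2}). \tag{9}$$
The theorem follows from (8), (9), $f\ge1$ and $\ell=O(\ln n)$. Q.E.D.

## 6 The Upper Bound

For $\theta\in(0,1]$, let $z(\theta)$ be the positive solution of
$$\mathrm{res}(z)=\theta g^0,\qquad Xs=4\theta e. \tag{10}$$
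This center exists and is unique, because $(1-\theta)z^*+\theta z^0$ is positive and solves the first equation. By the implicit function theorem it depends smoothly on $\theta$ and on $t_1,\dots,t_n$.

At $z=z(\theta)$, let $\Pi$ be the orthogonal projection onto $XL^\perp=S^{-1}L^\perp$. Then $\Pi'=I-\Pi$ projects onto $X^{-1}L=SL$. With a dot for $d/d\theta$, define the *sensitivity* and the *speed* of the path by
$$\kappa(\theta)=1+\tfrac14\max\{\|\Pi S\|,\|\Pi'X\|\},\qquad \nu(\theta)=\theta\,\|(X^{-1}\dot x,\ S^{-1}\dot s)\| .$$

We prove Theorem 2 in three steps.

(i) The mean of $\nu^2$ is $O(n)$, and the expectation of $\kappa^2$ is $O(n\ln n)$.

(ii) A trial succeeds if its interval is short in terms of $\nu$ and $\kappa$.

(iii) Bisection finds such intervals without knowing $\nu$ or $\kappa$.

Step (i) consists of the next three lemmas.

**Lemma 4** *At $z=z(\theta)$, let $p,q\in R^n$ satisfy $\|R(Xp,Sq)\|\le\eta\theta$. Then*
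$$\|\Pi p\|^2+\|\Pi'q\|^2\le\kappa^2\eta^2,\qquad \|(p,q)\|\le\sqrt2\,\kappa\eta+\|p+q\| .$$

**Proof:** Let $g=R(Xp,Sq)$. Then $Xp\in Pg+L$ and $Sq\in(I-P)g+L^\perp$. Since $XS=4\theta I$,
$$\Pi p=\Pi SPg/(4\theta),\qquad \Pi'q=\Pi'X(I-P)g/(4\theta).$$
This gives the first inequality. The second follows from
$$(p,q)=(u,-u)+\big(\Pi'(p+q),\ \Pi(p+q)\big),\qquad u=\Pi p-\Pi'q .$$
Q.E.D.

**Lemma 5** *For every choice of $t_1,\dots,t_n$, we have $\|z(\theta)\|_1\le8n$, $\kappa\le3n$ and $\nu=O(n^{3/2})$. Moreover, for $0<\theta_1\le1$,*
$$\int_{\theta_1}^1\nu^2\,\frac{d\theta}{\theta}\le n\ln(1/\theta_1)+24n .$$

**Proof:** The first bound follows by the standard argument of [13, Lemma 2]. Let $\tilde z=(1-\theta)z^*+\theta z^0$. Its components are at least $\theta$. By (1) and the complementarity of $z^*$, we have $\tilde x^T\tilde s\le4n\theta$. From $(x-\tilde x)^T(s-\tilde s)=0$ we get
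$$\theta\|z\|_1\le\tilde s^Tx+\tilde x^Ts=x^Ts+\tilde x^T\tilde s\le8n\theta .$$
In particular, $\kappa\le1+2n\le3n$.

Let $(u,v)=z^0-z^*$. Its components lie in $[0,4]$, so $\|g^0\|=O(\sqrt n)$. The vectors $p=\theta X^{-1}\dot x$ and $q=\theta S^{-1}\dot s$ satisfy $p+q=e$ and $R(Xp,Sq)=\theta g^0$. Lemma 4 gives $\nu=O(n^{3/2})$.

Next, $\nu^2=n-2p^Tq=n-\frac12\theta\,\dot x^T\dot s$. Since $\dot x-u\in L$ and $\dot s-v\in L^\perp$,
$$\dot x^T\dot s=\frac{d}{d\theta}(u^Ts+v^Tx)-u^Tv .$$
The integral bound now follows from $0\le u^Ts+v^Tx\le32n$ and $0\le u^Tv\le16n$. Q.E.D.

The random starting point improves the bound on $\kappa$ by almost a factor $\sqrt n$.

**Lemma 6** *For each $\theta\in(0,1]$, we have $\mathbb E\,(\kappa(\theta)-1)^2\le12\,n\ln n$.*

**Proof:** Fix $i$. Write $\partial_i=\partial/\partial t_i$, and let $e_i$ be the $i$-th unit vector. Differentiating (10), we find that $\lambda=X^{-1}\partial_ix=-S^{-1}\partial_is$ satisfies
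$$X\lambda\in\theta x_i^0e_i+L,\qquad S\lambda\in\theta s_i^0e_i+L^\perp .$$
Hence $\Pi\lambda=\frac14x_i^0s_i\Pi e_i$ and $\Pi'\lambda=\frac14s_i^0x_i\Pi'e_i$. The diagonal entries of $\Pi$ and $\Pi'$ are nonnegative, and $x_i^0,s_i^0\ge1$. Therefore
$$\partial_i(x_i-s_i)=(x_i+s_i)\lambda_i\ge\tfrac14\big(\Pi_{ii}s_i^2+\Pi'_{ii}x_i^2\big).$$
Summing over $i$ and passing to Frobenius norms gives
$$\sum_i\partial_i(x_i-s_i)\ge\tfrac14\big(\|\Pi S\|_F^2+\|\Pi'X\|_F^2\big)\ge4(\kappa-1)^2 .$$

The density satisfies $|\pi'|=2(\ln n)\pi$ almost everywhere, and $\pi(\pm\frac12)\le2(\ln n)/n$. Also $|x_i-s_i|\le8n$ by Lemma 5. Integration by parts in $t_i$ yields
$$\mathbb E\,\partial_i(x_i-s_i)\le2(\ln n)\,\mathbb E|x_i-s_i|+32\ln n .$$
Since $\|z\|_1\le8n$, these bounds add up to at most $48n\ln n$. Q.E.D.

We turn to step (ii). Products of vectors are now taken componentwise. For any point $z$, write $x=x(\theta)(e+p)$ and $s=s(\theta)(e+q)$, and define $\delta(z,\theta)=\|(p,q)\|$. Lemma 4 applies to $(p,q)$ with $\eta=\eta(z,\theta)$.

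**Lemma 7** *Let $z>0$ and $0<\beta\le1/4$. If $\kappa(\theta)\eta(z,\theta)\le\beta$ and $\chi(z,\theta)\le4\beta$, then $\delta(z,\theta)\le4\beta$.*

**Proof:** The vector $u=(e+p)(e+q)-e$ has norm $\chi/4\le\beta$. By Lemma 4,
$$-p^Tq=-(\Pi p)^Tq-p^T\Pi'q\le\beta\delta .$$
If $p_iq_i>0$, then $|p_i|,|q_i|\le|u_i|$, because $p_i,q_i>-1$. Hence $\|pq\|_1\le\beta\delta+2\beta^2$, and
$$\|p+q\|=\|u-pq\|\le\beta(\delta+3/2).$$
It follows that
$$\delta^2=\|p+q\|^2-2p^Tq\le\tfrac18\delta^2+\tfrac92\beta^2+2\beta\delta ,$$
which implies $\delta\le4\beta$. Q.E.D.

**Lemma 8** *Consider one step of a trial, with all quantities evaluated at its target $\theta'$. If $\delta\le1/4$, then*
$$\eta^+\le\sigma_1\eta+\sigma_2\chi,\qquad \delta^+\le2\kappa\eta^++\delta^2,\qquad \chi^+\le2(\delta+\delta^+)^2 .$$

**Proof:** The first inequality is Assumption 1, since $\mathrm{res}(z^+)-\theta'g^0=R(\Delta z)-g$.

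The last equation of (2) is equivalent to $(e+q)p^++(e+p)q^+=pq$. Hence $\|p^++q^+\|\le\delta^2/2+\delta\delta^+$. Lemma 4 gives
$$\delta^+\le\sqrt2\,\kappa\eta^++\delta^2/2+\delta^+/4,$$
and the second inequality follows.

The third follows from $X^+s^+-4\theta'e=\Delta x\,\Delta s=4\theta'(p^+-p)(q^+-q)$. Q.E.D.

Define
$$W(\theta',\theta)=\int_{\theta'}^{\theta}\big(\nu(\vartheta)+f\kappa(\vartheta)\big)\big(1+\sigma_2\kappa(\vartheta)\big)\,\frac{d\vartheta}{\vartheta}.$$

**Lemma 9** *There are constants $\beta_0,\beta_1>0$ and an integer $J=O(\ln n)$ such that every trial with $\ln(\theta/\theta')\le1$ and $W(\theta',\theta)\le\beta_1$ succeeds.*

**Proof:** Let $\tau=(3+\bar\sigma_1)/4$. Choose a constant $\beta_2\in(0,1/4]$ with $32\beta_2\le\tau(\tau-\bar\sigma_1)$. Take it so small that $z>0$, $\eta\le\beta_2$ and $\chi\le8\beta_2^2$ imply membership in $\mathcal N_2$. We shall choose $\beta_0\le1/12$ and $\beta_1\le1/2$.

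Let $h=\ln(\theta/\theta')$, and let $D=\int_{\theta'}^\theta\nu\,d\vartheta/\vartheta\le\beta_1$. For $\vartheta\in[\theta',\theta]$ we have $\|\ln z(\vartheta)-\ln z(\theta')\|\le D$. The formulas
$$\|\Pi Su\|=\min_{l\in L}\|S(u+l)\|,\qquad \|\Pi'Xu\|=\min_{l\in L^\perp}\|X(u+l)\|$$
then show that $\kappa(\vartheta)\ge\kappa(\theta')/2$. Write $\kappa=\kappa(\theta')$ and $M=1+\sigma_2\kappa$, so that $M=O(n)$. We obtain
$$(D+hf\kappa)M\le4\beta_1. \tag{11}$$

Let $\delta_j,\eta_j,\chi_j$ be the values at the target $\theta'$ after $j$ steps. The trial starts from an accurate pair, so Lemmas 5 and 7 give $\delta(z,\theta)\le12\beta_0/n$. Changing the reference center from $z(\theta)$ to $z(\theta')$ gives
$$\delta_0\le24\beta_0/n+2D .$$
Since $\|g^0\|=O(\sqrt n)$, both $\eta_0$ and $\chi_0$ are $O(\eta_*+h\sqrt n)$. Assumption 1 yields $\eta_1=O(\eta_*+hf)$. Together with (11), this shows
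$$\delta_0+\kappa\eta_1=O\big((\beta_0+\beta_1)/M\big).$$

Put $\beta=\beta_2/M$. We can therefore fix $\beta_0$ and $\beta_1$ so that
$$\delta_j\le\beta\tau^j,\qquad 4\kappa\eta_{j+1}\le\beta\tau^{j+1} \tag{12}$$
holds for $j=0$.

Suppose that (12) holds for some $j$. As $\beta\le\tau/2$, Lemma 8 gives
$$\delta_{j+1}\le\tfrac12\beta\tau^{j+1}+\beta^2\tau^{2j}\le\beta\tau^{j+1},\qquad \chi_{j+1}\le8\beta^2\tau^{2j}.$$
So the new point is positive, and the new pair lies in $\mathcal N_2$. Using $\sigma_2\kappa\beta\le\beta_2$, we also get
$$4\kappa\eta_{j+2}\le\bar\sigma_1\beta\tau^{j+1}+32\sigma_2\kappa\beta^2\tau^{2j}\le\beta\tau^j(\bar\sigma_1\tau+32\beta_2)\le\beta\tau^{j+2}.$$
Thus (12) holds for all $j$, and the trial is never abandoned.

The same estimates give $\eta_J,\chi_J\le\tau^J$. The last pair is therefore accurate for $J=\lceil\ln\eta_*/\ln\tau\rceil$. Q.E.D.

**Proof of Theorem 2:** Let $\Lambda=\lceil\ln(1/\epsilon)\rceil$ and $W=W(\exp(-\Lambda),1)$. By Lemma 5,
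$$(\nu+f\kappa)(1+\sigma_2\kappa)=O(n^{5/2}).$$
Each bisection halves $\ln(\theta/\theta')$. By Lemma 9 the recursion has depth $O(\ln n)$, so the algorithm terminates.

The intervals tried at one depth have disjoint interiors, and each unsuccessful trial has $W(\theta',\theta)>\beta_1$. Hence there are $O(W\ln n)$ unsuccessful trials. The total number of trials is $\Lambda$ plus twice the number of unsuccessful ones, and each trial takes at most $J$ iterations. So the number of iterations is
$$O\big((\Lambda+W)\ln^2n\big),$$
whatever the solver does.

Finally, the Cauchy–Schwarz inequality and Lemmas 5 and 6 give
$$\begin{aligned}\mathbb E\,W&\le\Big(\mathbb E\int(\nu+f\kappa)^2\frac{d\theta}\theta\Big)^{1/2}\Big(\mathbb E\int(1+\sigma_2\kappa)^2\frac{d\theta}\theta\Big)^{1/2}\\&=O\Big(\Lambda\sqrt n\,\big(1+f\sqrt{\ln n}\big)\big(1+\sigma_2\sqrt{n\ln n}\big)\Big)=O(\Phi\Lambda\ln n),\end{aligned}$$
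where the integrals run from $\exp(-\Lambda)$ to $1$. Q.E.D.

## 7 An Exponential Lower Bound

**Proof of Theorem 3:** The optimal pair is $x^*=(1,0)$, $s^*=(0,\zeta)$. By (3), every pair in $\mathcal N$ satisfies
$$x_1+x_2=\Theta(1),\qquad |s_2-s_1-\zeta|=O(\theta).$$
The first relation and $x_is_i=\Theta(\theta)$ give $\min\{s_1,s_2\}=\Theta(\theta)$. With the second, this gives $s_2=\Theta(\zeta+\theta)$ and $x_2=\Theta(\theta/(\zeta+\theta))$. Hence
$$U:=\max\{x_2,s_2\}=\Theta\Big(\zeta+\frac{\theta}{\zeta+\theta}\Big). \tag{13}$$
The function $\zeta/\theta+1/(\zeta+\theta)$ decreases in $\theta$. So every accepted step satisfies
$$U\theta^+/\theta=O(U^+). \tag{14}$$

Let $\bar g=g-R(\Delta^0z)$. The solver chooses a unit vector $v\in R^2$ orthogonal to $\mathrm{res}(z)$, with $v^Tg\ge0$. It returns the exact solution of (2) for $(g+\sigma\|\bar g\|v,\ r)$, which satisfies (4). For an accepted step,
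$$|\alpha|\sigma\|\bar g\|\le|\alpha v^TR(\Delta z)|=|v^T\mathrm{res}(z^+)|=O(\theta^+).$$

Both $\Delta z$ and $\Delta^0z$ satisfy the last equation of (2). Hence $\alpha(\Delta z-\Delta^0z)=(X\lambda,-S\lambda)$ for some $\lambda\in R^2$, and
$$\|R(X\lambda,-S\lambda)\|\le2|\alpha|\|\bar g\|=O(\theta^+/\sigma).$$
Since $L$ is spanned by $(1,-1)$, this means that
$$|x_1\lambda_1+x_2\lambda_2|=O(\theta^+/\sigma),\qquad |s_1\lambda_1-s_2\lambda_2|=O(\theta^+/\sigma).$$
Eliminating $\lambda_1$ gives $(s_1x_2+x_1s_2)|\lambda_2|\le(x_1+s_1)\,O(\theta^+/\sigma)$, and therefore
$$\min\{x_2,s_2\}\,|\lambda_2|=O(\theta^+/\sigma).$$
As $\min\{x_2,s_2\}=\Theta(\theta/U)$, relation (14) yields $|\lambda_2|=O(U^+/\sigma)$.

The trivial approximation leaves unchanged a member of the pair $(x_2,s_2)$ that equals $U$. So $U^+\ge U(1-|\lambda_2|)$, and
$$\frac1{U^+}-\frac1U\le\frac{|\lambda_2|}{U^+}=O(1/\sigma).$$
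At the starting point $1/U\le1$. When $\theta\le\zeta^2$, relation (13) gives $1/U=\Omega(1/\zeta)$. Any chain of accepted steps between these two pairs therefore has length at least $\Omega(\sigma/\zeta)-1$. Q.E.D.
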